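\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Limits of Curvature Shifting Schedules for the Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Curvature Shifting Schedules for DCA}
\institute{}
\maketitle

\begin{abstract}
We determine how much the difference-of-convex algorithm (DCA) can gain from a predetermined schedule of curvature shifts when the subtracted function is smooth. Such a schedule amounts to proximal gradient descent with arbitrary positive stepsizes, the smooth term having curvature in $[-m,L]$. We measure the best squared gradient mapping against the initial objective gap, in unrestricted dimension. For $m\geq L$ we find the exact minimax rate for every number of iterations, and the iterates of a constant shift attain it. In particular, no predetermined positive schedule improves on the stepsize $2/(\sqrt3L)$ for gradient descent on $L$-smooth nonconvex functions. For $0<m\leq L$, an explicit periodic schedule gains a factor of order $(L/m)^{0.2135\ldots}$ over constant shifts on long horizons. We prove that this gain is optimal among all predetermined schedules, up to one logarithm of $L/m$.
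\end{abstract}

\section{Introduction}
Consider the difference-of-convex program
\[
 \minimize_{x\in\R^d}\ F(x)\coloneqq f_1(x)-f_2(x),\qquad f_i\in\F_{\mu_i,L_i}.
\]
Here $\F_{\mu,M}$ is the class of proper, lower semicontinuous functions $f$ for which $f-\frac\mu2\|\cdot\|^2$ is convex and, if $M<\infty$, so is $\frac M2\|\cdot\|^2-f$. Subtracting $\frac\lambda2\|\cdot\|^2$ from both $f_1$ and $f_2$ leaves $F$ unchanged, but it changes the iterates of the difference-of-convex algorithm (DCA) \cite{LP}. This operation is called \emph{curvature shifting} \cite{RPG1}. Algorithm~\ref{alg} allows a new shift at every iteration.

\begin{algorithm}[t]
\caption{DCA with a curvature shifting schedule}\label{alg}
\KwData{$x^0\in\dom F$; shifts $\lambda_0,\dots,\lambda_N<\mu_1$, fixed in advance}
\For{$k=0,\dots,N$}{
$x^{k+1}=\argmin_w\{f_1(w)-\frac{\lambda_k}2\|w\|^2-\ip{\nabla f_2(x^k)-\lambda_kx^k}{w}\}$\;
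$G^k=(\mu_1-\lambda_k)(x^k-x^{k+1})$\;
}
\KwResult{An iterate $x^k$, $0\leq k\leq N$, with the smallest $\|G^k\|$}
\end{algorithm}

For a fixed splitting, tight rates on the gradient residual are given in \cite{AKZ2,RPG1}. Rotaru, Patrinos and Glineur \cite{RPG2} establish rates on the gradient mapping $G^k$. They propose to improve them by letting the shift vary, using the equivalence of Algorithm~\ref{alg} with proximal gradient descent (PGD) under a stepsize schedule. We ask how far this proposal can go.

For gradient descent (GD) on $L$-smooth nonconvex functions, the stepsize $2/(\sqrt3L)$ minimizes the upper bound of \cite{AKZ1}. The best constant stepsize for general curvatures is studied in \cite{RGP}. The analyses of variable stepsizes in both works stay below $2/L$, and their tightness above $1/L$ is left as a conjecture in \cite{RGP}. For \emph{convex} objectives, much longer steps are useful. The silver schedule \cite{AP} has rate $N^{-\log_2(1+\sqrt2)}$, and it extends to PGD \cite{BA} and to general composition rules \cite{GSW,ZJ}. Building on \cite{MC,JCY}, Ye and Liu \cite{YL} prove that this exponent is optimal. Jeong and Hong \cite{JH} obtain the sharp order, after a bound of Bell, reported in \cite{JH}, that lost a power of $\log N$. These lower bounds concern the last iterate on convex functions. Our criterion requires the gradient to remain large at \emph{every} iterate, over arbitrarily long horizons.

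\smallskip
\noindent\textit{Contributions.}
The answer depends on the ratio $\kappa=\frac{\mu_1-\mu_2}{L_2-\mu_1}$. For $\kappa\leq1$, Theorem~\ref{thm:exact} gives the exact minimax rate over all schedules and shows that varying the shift gains nothing. Deterministic adaptive rules gain at most a factor $13/12$ (Corollary~\ref{cor:adaptive}). For $\kappa\geq1$, Theorem~\ref{thm:silver} gives the minimax rate up to one logarithmic factor. Its upper bound shows that acceleration by long steps survives weak convexity, and its lower bound shows that the resulting exponent of $\kappa$ cannot be improved. All lower bounds use a quadratic $f_1$, so they already hold for GD.

\smallskip
\noindent\textit{Theoretical setup and running assumptions.}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The curvatures satisfy $\mu_2<\mu_1\leq L_2<\infty$ and $0\leq\mu_1<L_1\leq\infty$, and $F_{lo}\coloneqq\inf F$ is finite.
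\end{assumption}

Set $L\coloneqq\mu_1-\mu_2$, $m\coloneqq L_2-\mu_1$ and $\kappa\coloneqq L/m\in(0,\infty]$. Then $F=\varphi+h$, where $\varphi\coloneqq\frac{\mu_1}2\|\cdot\|^2-f_2\in\F_{-m,L}$ and $h\coloneqq f_1-\frac{\mu_1}2\|\cdot\|^2$ is convex. We write $\partial F\coloneqq\nabla\varphi+\partial h$. With $\gamma_k\coloneqq(\mu_1-\lambda_k)^{-1}$, Algorithm~\ref{alg} becomes the PGD iteration
\[
 x^{k+1}=x^k-\gamma_kG^k,\qquad G^k-\nabla\varphi(x^k)\in\partial h(x^{k+1}).
\]
Schedules are therefore arbitrary sequences of positive stepsizes. Shifts $\lambda_k\geq\mu_1$ are excluded because the subproblem can then be unbounded. The scaling in $G^k$ is needed because short steps make $\|x^k-x^{k+1}\|$ arbitrarily small. Every $\varphi\in\F_{-m,L}$ that is bounded below gives an admissible instance with $h=0$, for which $G^k=\nabla\varphi(x^k)$.

We study the minimax rate
\begin{equation}\label{eq:minimax}
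 \mathcal R_N\coloneqq\inf_{\gamma_0,\dots,\gamma_N>0}\ \sup_{d,f_1,f_2,x^0}\ \frac{\min_{0\leq k\leq N}\|G^k\|^2}{2L\,(F(x^0)-F_{lo})},
\end{equation}
where the four curvatures are fixed and $F_{lo}<F(x^0)<\infty$. By rescaling $F$, we may give $L$ any convenient value while keeping $\kappa$. Logarithms are natural, and
\[
 \rho\coloneqq1+\sqrt2,\qquad \nu\coloneqq\log_2\rho=1.2715\ldots,\qquad q\coloneqq1/\nu=0.7864\ldots
\]

\section{Minimax rates over all schedules}
\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold with $\kappa\leq1$. Let $t_*$ maximize
\[
 p(t)\coloneqq\frac{t(2-t)(2+t/\kappa)}{2-t+t/\kappa}
\]
over $[1,2]$, and let $p_*\coloneqq p(t_*)$. Then for every $N\geq1$,
\[
 \mathcal R_N=\frac1{1+p_*N}.
\]
The infimum in \eqref{eq:minimax} is attained by $\gamma_0=\dots=\gamma_{N-1}=t_*/L$ and $\gamma_N=1/L$.
\end{theorem}

\begin{theorem}\label{thm:silver}
Let Assumption~\ref{ass} hold with $1\leq\kappa\leq\infty$. Let $N\geq1$ and $n\coloneqq\min\{N,\kappa^q\}$. Then, for an absolute constant $c>0$,
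\[
 \frac{c}{N\,n^{\nu-1}\log(en)}\ \leq\ \mathcal R_N\ \leq\ \frac{14}{N\,n^{\nu-1}}.
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{The three regimes of the minimax rate.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Domain}&\textbf{Rate}&\textbf{Precision}&\textbf{Schedule}\\\hline
$\kappa\leq1$&$(1+p_*N)^{-1}$&exact&constant\\\hline
$\kappa\geq1$, $N\geq\kappa^q$&$\kappa^{q-1}N^{-1}$&factor $O(\log(e\kappa))$&periodic\\\hline
$\kappa\geq1$, $N\leq\kappa^q$&$N^{-\nu}$&factor $O(\log(eN))$&depends on $N$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab} summarizes the two theorems, which are proved in Sections~\ref{sec:exact} and~\ref{sec:silver}. In Theorem~\ref{thm:exact} the last stepsize serves only to evaluate $G^N$, so all candidate outputs $x^0,\dots,x^N$ come from one constant shift. The coefficient $p(\gamma L)$ equals $L\gamma^2p_3$, where $p_3$ is the coefficient of the third regime of \cite{RPG2} for the shifted splitting. The new part of this theorem is the lower bound.

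To compare with constant shifts, let $L=1$. On the function $\varphi$ with $\varphi'(x)=\min\{[x]_+,1\}$, started at $1+\sum_{k<N}\gamma_k$, the quotient in \eqref{eq:minimax} equals $(1+2\sum_{k<N}\gamma_k)^{-1}$. On $x^2/2$ it equals $1$ for any constant stepsize above $2$. Hence every constant shift has a worst case of at least $(1+4N)^{-1}$. By Theorem~\ref{thm:silver}, schedules gain a factor of order $\kappa^{1-q}=\kappa^{0.2135\ldots}$ on long horizons.

\subsection{Inequalities for one iteration}
For $f\in\F_{\mu,M}$ with $\mu<M<\infty$, we use the standard inequality \cite{THG,RGP}
\begin{equation}\label{eq:interp}
 f(z)-f(x)-\ip{\nabla f(x)}{z-x}\geq\tfrac\mu2\|x-z\|^2+\tfrac{\|\nabla f(x)-\nabla f(z)-\mu(x-z)\|^2}{2(M-\mu)}.
\end{equation}
Consider an iteration with stepsize $\gamma$ from $x\in\dom F$ to $z=x-\gamma G$. The shifted second function is $\tilde f_2\coloneqq\frac1{2\gamma}\|\cdot\|^2-\varphi\in\F_{1/\gamma-L,\,1/\gamma+m}$. Let $B$ be the left-hand side of \eqref{eq:interp} for $f=\tilde f_2$. The \emph{residual} at $z$ is $v^+\coloneqq\nabla\tilde f_2(x)-\nabla\tilde f_2(z)$.

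\begin{lemma}\label{lem:step}
We have $v^+\in\partial F(z)$ and, for all $y\in\dom F$,
\begin{equation}\label{eq:base}
 \|z-y\|^2+2\gamma\big(F(z)+B-F(y)\big)\leq(1+m\gamma)\|x-y\|^2.
\end{equation}
If $v\in\partial F(x)$, then $\|G\|\leq\|v\|$ and
\begin{equation}\label{eq:long}
 \|z-y\|^2+2\gamma\big(F(x)-F(y)\big)\leq(1+m\gamma)\|x-y\|^2+\gamma^2\|v\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $s\coloneqq G-\nabla\varphi(x)\in\partial h(z)$. Then $v^+=\nabla\varphi(z)+s$, and
\[
 F(z)+B=\varphi(x)+\ip{\nabla\varphi(x)}{z-x}+h(z)+\tfrac1{2\gamma}\|z-x\|^2.
\]
Add the inequalities $\varphi(y)\geq\varphi(x)+\ip{\nabla\varphi(x)}{y-x}-\frac m2\|y-x\|^2$ and $h(y)\geq h(z)+\ip s{y-z}$. Since $2\gamma\ip G{y-z}=\|x-z\|^2+\|y-z\|^2-\|x-y\|^2$, this gives \eqref{eq:base}.

Monotonicity of $\partial h$ gives $\ip{v-G}G\geq0$, hence $\|G\|\leq\|v\|$. Finally, convexity of $h$ yields $F(z)+B\geq F(x)+\ip v{z-x}+\frac1{2\gamma}\|z-x\|^2\geq F(x)-\frac\gamma2\|v\|^2$, which turns \eqref{eq:base} into \eqref{eq:long}. \qed
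\end{proof}

\section{The exact rate for $\kappa\leq1$}\label{sec:exact}
In this section $L=1$ and $m\geq1$. We set $\eta\coloneqq\frac1{1+m}\leq\frac12$ and $\sigma\coloneqq1-\eta$.

\subsection{Lemmas to prove the exact rate}
The first lemma is the descent lemma of regime $p_3$ in \cite{RPG2}, with the residual kept in place of the next gradient mapping.

\begin{lemma}[Descent]\label{lem:descent}
For $\gamma\in[1,2]$ and $D\coloneqq2/\gamma+m-1\geq1$,
\[
 2\big(F(x)-F(z)\big)\geq\big(p(\gamma)-\tfrac1D\big)\|G\|^2+\tfrac1D\|v^+\|^2.
\]
\end{lemma}
\begin{proof}
Let $\mu=1/\gamma-1\leq0$, $M=1/\gamma+m$ and $w=x-z$, so that $D=M+\mu$. Adding \eqref{eq:interp} for $\tilde f_2$ to its copy with $x$ and $z$ exchanged gives $D\ip{v^+}w\geq\|v^+\|^2+M\mu\|w\|^2$. Substituting this in \eqref{eq:interp} yields
\[
 2B\geq\mu\|w\|^2+\tfrac1D\big(\|v^+\|^2-\mu^2\|w\|^2\big).
\]
Now use \eqref{eq:base} with $y=x$, together with $p(\gamma)=\gamma(2-\gamma)(1+\frac1D)$. \qed
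\end{proof}

We realize the hard instances by the usual Moreau envelope construction.

\begin{lemma}[Interpolation]\label{lem:env}
Suppose that finitely many triples $(u_k,g_k,\psi_k)$ satisfy
\[
 Q_{ij}\coloneqq\psi_i-\psi_j-\ip{g_j}{u_i-u_j}+\tfrac\sigma2\|u_i-u_j\|^2\geq0\quad\text{for all }i,j.
\]
Then some $\varphi\in\F_{-m,1}$ satisfies $\varphi\geq\min_k\psi_k$, and $\varphi(u_k+g_k)=\psi_k+\frac12\|g_k\|^2$ and $\nabla\varphi(u_k+g_k)=g_k$ for all $k$.
\end{lemma}
\begin{proof}
Let $\psi(u)$ be the maximum of the constant $\min_k\psi_k$ and the functions $\psi_j+\ip{g_j}{u-u_j}-\frac\sigma2\|u-u_j\|^2$. Then $\psi(u_k)=\psi_k$, and $\psi+\frac\sigma2\|\cdot\|^2$ is convex. Define $\varphi(x)\coloneqq\min_u\{\psi(u)+\frac12\|x-u\|^2\}$. The function $\frac12\|\cdot\|^2-\varphi$ is a supremum of affine functions. Moreover,
\[
 \varphi(x)+\tfrac m2\|x\|^2=\min_u\big\{\psi(u)+\tfrac\sigma2\|u\|^2+\tfrac1{2\eta}\|x-\eta u\|^2\big\}
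\]
is convex, so $\varphi\in\F_{-m,1}$. At $x=u_k+g_k$ we have $\psi(u)+\frac12\|x-u\|^2\geq\psi_k+\frac12\|g_k\|^2+\frac\eta2\|u-u_k\|^2$. The minimizer is thus $u_k$, which gives the stated value and gradient. \qed
\end{proof}

Fix any stepsizes $\gamma_0,\dots,\gamma_{N-1}>0$ and put $a_k\coloneqq\gamma_k-1$. Call step $k$ \emph{short} if $\gamma_k<1$ and \emph{turning} otherwise. A turning step is \emph{guarded} if $k\leq N-2$ and $\gamma_{k+1}<\eta$. For $a\geq0$ let
\[
 \bar c(a)\coloneqq\frac{\eta-a-\sigma a^2}{1+(\sigma-\eta)a}\leq\eta.
\]
For moderate stepsizes, this is the cosine between consecutive gradients that makes Lemma~\ref{lem:descent} tight; compare the planar examples for constant stepsizes in \cite{RGP}. To handle arbitrary schedules, we open a new dimension at every turn. For each turning step choose $c_k$ with
\begin{equation}\label{eq:ck}
 \max\{\bar c(a_k),\eta^2\}\leq c_k\leq\eta,\qquad c_k=\eta\ \text{ if step $k$ is guarded}.
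\end{equation}
Take unit vectors $g_0,\dots,g_N$ such that:
\begin{itemize}
\item $g_{k+1}=g_k$ if step $k$ is short;
\item $\ip{g_k}{g_{k+1}}=c_k$ if step $k$ is turning;
\item $\ip{g_i}{g_j}=\eta$ if at least two turning steps separate $i$ and $j$.
\end{itemize}
Such vectors exist. Indeed, the prescribed Gram matrix of the distinct vectors is $\eta\mathbf1\mathbf1^{\top}$ plus a tridiagonal matrix with diagonal $\sigma$ and off-diagonal entries of size at most $\eta\sigma\leq\sigma/2$, so it is positive semidefinite. Starting from $u_0=0$ and $\psi_0=0$, define
\begin{equation}\label{eq:data}
\begin{aligned}
 u_k-u_{k+1}&=d_k\coloneqq a_kg_k+g_{k+1},\\
 \psi_k-\psi_{k+1}&=\delta_k\coloneqq\ip{g_{k+1}}{d_k}-\tfrac\sigma2\|d_k\|^2.
\end{aligned}
\end{equation}
The points $x^k\coloneqq u_k+g_k$ then satisfy $x^{k+1}=x^k-\gamma_kg_k$.

\begin{lemma}[Consistency]\label{lem:consistent}
Under \eqref{eq:ck}, the triples defined by \eqref{eq:data} satisfy $Q_{ij}\geq0$ for all $i,j$.
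\end{lemma}
\begin{proof}
Put $w_k\coloneqq g_k+\sigma u_k$, $\Psi_k\coloneqq\psi_k+\frac\sigma2\|u_k\|^2$ and
\[
 b_k\coloneqq w_k-w_{k+1}=(1+\sigma a_k)g_k-\eta g_{k+1}.
\]
Then $Q_{ij}=\Psi_i-\Psi_j-\ip{w_j}{u_i-u_j}$ and $\Psi_l-\Psi_{l+1}=\ip{w_{l+1}}{d_l}$. For $i<j$, telescoping gives
\[
 Q_{ij}=\sum_{i\leq l<k<j}\ip{b_k}{d_l},\qquad Q_{ji}=\sum_{i\leq k\leq l<j}\ip{b_k}{d_l}.
\]

Any two distinct gradients have inner product in $[\eta^2,\eta]$. If step $k$ is short, then $b_k=\sigma\gamma_kg_k$ has a positive inner product with every gradient. If it is turning, then $\ip{b_k}{g}\geq\eta^2-\eta\cdot\eta=0$ for every gradient $g\neq g_{k+1}$, while
\begin{equation}\label{eq:neg}
 \ip{b_k}{g_{k+1}}\geq c_k-\eta\geq-\eta\sigma.
\end{equation}
Each $d_l$ is a nonnegative combination of $g_l$ and $g_{l+1}$, since $d_l=\gamma_lg_l$ for a short step. Hence $\ip{b_k}{d_l}\geq0$ for $l<k$, and $Q_{ij}\geq0$.

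For $Q_{ji}$, we show that $\sum_{k=i}^l\ip{b_k}{d_l}\geq0$ for each $l\geq i$. The term $k=l$ equals $\sigma\gamma_l^2$ if step $l$ is short. If it is turning, then
\begin{equation}\label{eq:diag}
 \ip{b_l}{d_l}=a_l+\sigma a_l^2-\eta+c_l\big(1+(\sigma-\eta)a_l\big)\geq0,
\end{equation}
because $c_l\geq\bar c(a_l)$. So only one term can be negative, namely that of the last turning step $k<l$, and only if this step is not guarded. There are two cases.

If step $l$ is short, then so is step $k+1$, and $\gamma_{k+1}\geq\eta$. By \eqref{eq:neg},
\[
 \ip{b_k}{d_l}+\ip{b_{k+1}}{d_l}\geq\gamma_l(-\eta\sigma+\sigma\gamma_{k+1})\geq0.
\]
If step $l$ is turning, then $\ip{b_k}{g_{l+1}}\geq\eta-\eta c_l\geq\eta\sigma$, so $\ip{b_k}{d_l}\geq\eta\sigma(1-a_l)$. This is nonnegative for $a_l\leq1$. For $a_l>1$ it is compensated by $\ip{b_l}{d_l}\geq a_l-1$. \qed
\end{proof}

\begin{lemma}[Total decrease]\label{lem:cost}
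If each $c_k$ is the smallest value allowed by \eqref{eq:ck}, then $\psi_0-\min_k\psi_k\leq Np_*/2$.
\end{lemma}
\begin{proof}
Put $\beta\coloneqq1-\frac\sigma2=\frac12p(1)\leq\frac12p_*$. A short step has $\delta_k=\gamma_k-\frac\sigma2\gamma_k^2\in(0,\beta]$. A turning step has $\delta_k=\delta(a_k,c_k)$, where
\begin{equation}\label{eq:delta}
 \delta(a,c)\coloneqq\beta+\eta ac-\tfrac\sigma2a^2\leq\beta+\frac{\eta^2c^2}{2\sigma}.
\end{equation}
We examine the three possible values of $c_k$.

\emph{Case $c_k=\bar c(a_k)$.} Here $a_k\leq1$, since $c_k>0$. Substitution gives $2\delta(a,\bar c(a))=(1+a)(1+\bar c(a))=p(1+a)$. Thus $\delta_k\leq p_*/2$.

\emph{Case $c_k=\eta^2$.} By \eqref{eq:delta} and $\eta\leq\sigma$, we have $\delta_k\leq\beta+\eta^5/2$. To compare this with $p_*$, take $a=\eta^2/2$. The numerator of $\bar c(a)$ is at least $\frac{23}{32}\eta$ and its denominator is at most $\frac{55}{54}$, so $\bar c(a)\geq\frac23\eta$. Since $\frac\sigma8+\frac\eta2\leq\frac5{16}<\frac13$,
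\[
 \tfrac12p_*\geq\delta(a,\bar c(a))\geq\beta+\eta^4\big(\tfrac13-\tfrac\sigma8\big)\geq\beta+\tfrac12\eta^5\geq\delta_k.
\]

\emph{Guarded case.} Here $\delta_k\leq\beta+\eta^4$ and $0<\delta_{k+1}<\eta$. As $\beta-\eta=\frac\sigma2\geq\eta^4$, we get $\delta_k+\delta_{k+1}\leq2\beta\leq p_*$.

The pairs formed by a guarded step and its successor are disjoint. The minimum of $\psi_k$ is not attained in the middle of such a pair, because $\delta_{k+1}>0$. Summing up to an index of the minimum proves the claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Given any schedule, Lemmas~\ref{lem:env}--\ref{lem:cost} provide an instance with $h=0$, with $\|G^k\|=1$ for all $k\leq N$, and with $F(x^0)-F_{lo}\leq\frac12(1+p_*N)$. This proves the lower bound.

For the stated schedule, both coefficients in Lemma~\ref{lem:descent} are nonnegative at $\gamma=t_*$, since $\frac1D\leq1<p(1)\leq p_*$. By Lemma~\ref{lem:step}, the residual at $x^{k+1}$ has norm at least $\|G^{k+1}\|$. Each of the first $N$ iterations therefore decreases $2F$ by at least $p_*\min_k\|G^k\|^2$. By Lemma~\ref{lem:descent} with $\gamma=1$, the last one decreases $2F$ by at least $\|G^N\|^2$. Summing gives the upper bound. \qed
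\end{proof}

Only the guarded steps require knowledge of the future. Guarding every turn gives a bound for adaptive rules.

\begin{corollary}\label{cor:adaptive}
Let $\kappa\leq1$. Suppose that each $\gamma_k>0$ is chosen deterministically from $f_1$, the iterates $x^0,\dots,x^k$, and the values and gradients of $f_2$ at these iterates. Then the worst case of the quotient in \eqref{eq:minimax} is at least $\frac{12}{13}\mathcal R_N$.
\end{corollary}
\begin{proof}
Take $c_k=\eta$ at every turning step, using the vectors $\sqrt\eta\,e_0+\sqrt\sigma\,e_i$, $1\leq i\leq N+1$, as successive distinct gradients. The data at $x^k$ now depend only on $\gamma_0,\dots,\gamma_{k-1}$, so they can be generated while the rule runs. Lemmas~\ref{lem:env} and~\ref{lem:consistent} give one instance that agrees with all the answers. By \eqref{eq:delta},
\[
 2\delta_k\leq1+\eta+\tfrac{\eta^4}\sigma=p(1)\big(1+\tfrac{\eta^4}{1-\eta^2}\big)\leq\tfrac{13}{12}p_*,
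\]
and the bound follows as above. \qed
\end{proof}

\section{The optimal exponent for $\kappa\geq1$}\label{sec:silver}
\subsection{Lemmas to prove the upper bound}
Let $L=1$. We build blocks of stepsizes that satisfy the same inequality as one exact proximal step on the whole objective $F$. Say that a block has \emph{reach} $\alpha>0$, where $m\alpha<1$, if on every instance and for all $x,y\in\dom F$,
\begin{equation}\label{eq:reach}
 (1-m\alpha)\|x^+-y\|^2+2\alpha\big(F(x^+)-F(y)\big)+\alpha^2\|v^+\|^2\leq\|x-y\|^2.
\end{equation}
Here $x^+$ is the point obtained by running the block from $x$, and $v^+$ is the residual at $x^+$. The pattern of two equal blocks around one step comes from \cite{AP}; see also \cite{BA,GSW,ZJ}. Inequality \eqref{eq:reach} lets this pattern accommodate both $m>0$ and the nonsmooth term.

\begin{lemma}[Doubling]\label{lem:double}
Let $\mathcal B$ have reach $\alpha$. Put $Q\coloneqq1-m\alpha$ and $a\coloneqq\alpha(\sqrt{1+Q^2}-Q)$. Then the block $(\mathcal B,a,\mathcal B)$ has reach $\alpha'\coloneqq\alpha^2/a$.
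\end{lemma}
\begin{proof}
Let $P\coloneqq1+ma$, $t\coloneqq Q/P$ and $\theta\coloneqq\alpha+ta=(\alpha+a)/P$. We have $0<a<\alpha$ and $a^2+2Qa\alpha=\alpha^2$. Expanding with this relation gives
\begin{equation}\label{eq:ids}
\begin{aligned}
 \theta+t\alpha&=\alpha',&\qquad \alpha^2-ta^2&=\theta(\alpha-Qa),\\
 tQ&=1-m\alpha',&(P+Q)a^2&=(\alpha-Qa)(P\alpha-Qa).
\end{aligned}
\end{equation}
In particular $m\alpha'<1$. Let the three parts of the block lead from $x$ to $x_1$, then to $z$, then to $x_2$. Let $V_i$ be the squared norm of the residual at $x_i$, and let $\delta\coloneqq F(x_1)-F(x_2)$. Apply \eqref{eq:reach} to the second copy of $\mathcal B$, first with $y=x_1$ and then with $y=x_2$. Together with Lemma~\ref{lem:step}, this gives
\begin{gather*}
 Q\|x_1-x_2\|^2-2\alpha\delta+\alpha^2V_2\leq\|z-x_1\|^2\leq a^2V_1,\\
 \alpha^2V_2\leq\|z-x_2\|^2\leq P\|x_1-x_2\|^2-2a\delta+a^2V_1.
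\end{gather*}
Adding these with weights $P$ and $Q$ gives $(P+Q)(\alpha^2V_2-a^2V_1)\leq2(P\alpha-Qa)\delta$. By \eqref{eq:ids}, this is equivalent to
\begin{equation}\label{eq:mid}
 2\theta\delta+(\alpha^2-ta^2)V_1\geq(\alpha'^2-t\alpha^2)V_2.
\end{equation}
For a general $y$, add \eqref{eq:reach} for the first copy, $t$ times \eqref{eq:long} for the middle step, and $t$ times \eqref{eq:reach} for the second copy:
\begin{align*}
 \|x-y\|^2\geq{}&tQ\|x_2-y\|^2+2(\theta+t\alpha)\big(F(x_2)-F(y)\big)\\
 &+2\theta\delta+(\alpha^2-ta^2)V_1+t\alpha^2V_2.
\end{align*}
By \eqref{eq:ids} and \eqref{eq:mid}, this implies \eqref{eq:reach} for $\alpha'$. \qed
\end{proof}

\begin{proposition}[Decrease after one block]\label{prop:block}
Let $\mathcal B_0\coloneqq(1)$, and obtain $\mathcal B_{j+1}$ from $\mathcal B_j$ by Lemma~\ref{lem:double}, starting with the reach $\alpha_0\coloneqq\frac1{1+m}$. Then $\mathcal B_j$ has $2^{j+1}-1$ steps and satisfies
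\[
 \|v^+\|^2\leq2(m+\rho^{-j})\big(F(x)-F(x^+)\big).
\]
\end{proposition}
\begin{proof}
For $\gamma=1$, inequality \eqref{eq:interp} gives $2B\geq\|v^+\|^2/(1+m)$. Dividing \eqref{eq:base} by $1+m$ shows that $\mathcal B_0$ has reach $\alpha_0$.

By convexity, $\sqrt{1+Q^2}-Q\leq1-Q+Q/\rho$ for $Q\in[0,1]$. The successive reaches therefore satisfy $\alpha_{j+1}^{-1}-m\leq(\alpha_j^{-1}-m)/\rho$, and so $\alpha_j^{-1}\leq m+\rho^{-j}$. It remains to take $y=x$ in \eqref{eq:reach}. \qed
\end{proof}

\subsection{Lemmas to prove the lower bound}
We use the method of \cite{MC,JCY,YL}, which cuts the schedule at selected long steps and opens a new coordinate after each cut. The chain of planar functions is from \cite{JCY,YL}. Lemma~\ref{lem:plane} modifies Lemmas~3.1 and~3.2 of \cite{YL} by moving the center of their disc and tuning it to each segment. Lemma~\ref{lem:cuts} follows the idea in \cite{JCY,YL} of examining an extremal schedule. The two additional ingredients are in Proposition~\ref{prop:window}: an optimal set of cuts controls \emph{all} the gradients, and negative curvature delays the start of a chain for as long as needed.

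Throughout, $\bar S$ is a sufficiently large absolute constant. For $S\geq\bar S$ define
\[
 \Lambda(S)\coloneqq S\exp\Big(\frac{3.1}{\log S}\Big),\qquad W(S)\coloneqq\Big(\frac S{\log S}\Big)^q.
\]
Both functions are increasing. Moreover, $\log\Lambda$ is concave as a function of $S$ and convex as a function of $\log S$.

\begin{lemma}[One segment]\label{lem:plane}
Let $S\geq\bar S$ and $l\geq0$, and let $\gamma_0,\dots,\gamma_{l-1}>0$ have sum at most $S$. There are $Z>0$ and a nonnegative $H\in\F_{0,1}$ on $\R^2$ such that:
\begin{enumerate}
\item[(i)] $H(\xi,\zeta)=0$ whenever $\xi\leq0$ and $\zeta\geq0$;
\item[(ii)] $\partial_2H(\xi,\zeta)=0$ whenever $\zeta\geq Z$;
\item[(iii)] the GD iterates $0,\dots,l$ on $H$, started at $(\Lambda(S),0)$, satisfy $\xi\geq0$, $\zeta\leq Z$ and $\|\nabla H\|^2\geq\frac12$. At the last of them, $\zeta=Z-1$ and $\partial_2H=-1$.
\end{enumerate}
\end{lemma}
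\begin{proof}
Let $\varepsilon\coloneqq1.5/\log S$ and $o\coloneqq(\varepsilon,-\varepsilon)$. Define
\begin{gather*}
 K\coloneqq\{v\in\R^2:\|v-o\|\leq1+\varepsilon,\ 0\leq\varepsilon v_2\leq v_1\},\\
 \Theta(w)\coloneqq\max_{v\in K}\big\{\ip vw-\tfrac12\|v\|^2\big\}.
\end{gather*}
Then $\Theta\in\F_{0,1}$ and $\nabla\Theta=\proj_K$. Also $\Theta\geq0$, since $0\in K$.

Suppose that $w\geq(\varepsilon,1)$ coordinatewise, and let $\hat v$ be its radial projection onto the circle with center $o$ and radius $1+\varepsilon$. If $\hat v_2\geq0$, then $\hat v\in K$ and $\proj_K(w)=\hat v$. Otherwise $\proj_K(w)$ is the point $v^c$ where the circle meets the positive horizontal axis, because $w-v^c$ is a nonnegative combination of the outer normals $v^c-o$ and $(0,-1)$. In both cases $v=\proj_K(w)$ satisfies
\begin{equation}\label{eq:arc}
 1\leq v_1+v_2\leq\sqrt2(1+\varepsilon)\leq1.45,\qquad v_1\leq1+2\varepsilon.
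\end{equation}

We build a trajectory backward from $w^l=v^l\coloneqq(\varepsilon,1)$. Given $w^{i+1}$, Brouwer's theorem provides a fixed point $v^i\in K$ of $v\mapsto\proj_K(w^{i+1}+\gamma_iv)$. Put $w^i\coloneqq w^{i+1}+\gamma_iv^i\geq(\varepsilon,1)$. Then $w^0,\dots,w^l$ are GD iterates on $\Theta$, with gradients $v^0,\dots,v^l$. Write $(X,Z)\coloneqq w^0$. By \eqref{eq:arc}, $X\leq\varepsilon+(1+2\varepsilon)S$.

To bound $Z$, let $M_i\coloneqq w^i_1+w^i_2$ and $\vartheta_i\coloneqq(w_2^i+\varepsilon)/M_i\in(0,1]$. The recursion gives
\[
 \vartheta_{i+1}-\vartheta_i=\Big(\frac{M_i}{M_{i+1}}-1\Big)\Big(\vartheta_i-\frac{v^i_2}{v^i_1+v^i_2}\Big).
\]
If $v_2^i=0$, this is nonnegative. If $v^i_2>0$, then $w^i-o$ is parallel to $v^i-o$, so $\vartheta_i=(v_2^i+\varepsilon)/(v_1^i+v_2^i)$ and
\begin{equation}\label{eq:turn}
 \vartheta_{i+1}-\vartheta_i\geq\tfrac\varepsilon{1.45}\log(M_i/M_{i+1}).
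\end{equation}
Thus $\vartheta_i$ is nondecreasing. It determines the direction of $w^i-o$, and $v_2^i>0$ holds exactly when $\vartheta_i$ exceeds a fixed threshold. Hence the indices with $v_2^i>0$ form an interval $\{i_0,\dots,l\}$. Summing \eqref{eq:turn} over $i_0\leq i<l$ gives
\[
 Z=w_2^{i_0}\leq M_{i_0}\leq(1+\varepsilon)e^{1.45/\varepsilon}\leq2S^{0.97}.
\]
For large $\bar S$ it follows that $X+Z/\varepsilon\leq\Lambda(S)$.

Define $H(\xi,\zeta)\coloneqq\Theta(\xi-\Lambda(S)+X,\,Z-\zeta)$. In the region of (i), the argument $w$ of $\Theta$ has $w_1\leq-Z/\varepsilon$ and $w_2\leq Z$. So $\ip vw\leq0$ on $K$, and $H=0$. Property (ii) holds because $v\in K$ implies $(v_1,0)\in K$. Property (iii) follows from the trajectory above and \eqref{eq:arc}. \qed
\end{proof}

The next lemma perturbs the inequality that produces the silver exponent in the composition rules of \cite{GSW,ZJ}.

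\begin{lemma}[Merging two segments]\label{lem:merge}
Let $A,B\geq\bar S$, $a>0$ and $C=A+a+B$. If $a\Lambda(C)=\Lambda(A)\Lambda(B)$, then $W(C)\leq W(A)+W(B)$.
\end{lemma}
\begin{proof}
Assume $A\leq B$. Let $\hat C>A+B$ solve $\hat C(\hat C-A-B)=AB$, and put $x\coloneqq A/\hat C$ and $y\coloneqq B/\hat C$. Then $y=\frac{1-x}{1+x}$, $x=\frac{1-y}{1+y}$ and $0<x\leq1/\rho$.

We first show that $x^q+y^q\geq1$. View the left-hand side as a function $g(x)$ on $[0,1]$. Its critical points are the zeros of $(q-1)\log(x/y)+2\log(1+x)-\log2$. The derivative of this expression, multiplied by $x(1-x^2)$, is the quadratic $(q-1)(1+2x-x^2)+2x(1-x)$. Hence $g$ has at most three critical points in $(0,1)$. One of them is $1/\rho$, and $g(0)=g(1/\rho)=g(1)=1$. By Rolle's theorem, $g-1$ has no zero in $(0,1/\rho)$. It is positive near $0$ because $q<1$, which proves the claim.

The hypothesis gives $AB\leq aC\leq2AB$, so $\hat C\leq C\leq4B$. Using it again, with $\frac1{\log B}-\frac1{\log C}\leq\frac{\log4}{\log^2A}$, we get $aC\leq(1+\delta)AB$ for $\delta\coloneqq3.5/\log A$. Since $aC-AB=(C-\hat C)(\hat C+a)$, it follows that $C\leq(1+\delta xy)\hat C$.

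The function $(s,t)\mapsto(s^q+t^q)^{1/q}$ is superadditive on $\R_+^2$. Therefore
\[
 \frac{\log\hat C}{\hat C}\big(W(A)+W(B)\big)^{1/q}\geq1+E,\qquad E\coloneqq\frac{x\log(1/x)}{\log A}+\frac{y\log(1/y)}{\log B}.
\]
If $\log(1/x)\geq3.5$, the first term alone gives $E\geq\delta xy$. Otherwise $\log B\leq\log A+3.5\leq\frac87\log A$. The elementary bounds $\log(1/x)\geq2\frac{1-x}{1+x}=2y$ and $\log(1/y)\geq2x$ then give $E\geq\delta xy$ again. Hence $(W(A)+W(B))^{1/q}\geq C/\log\hat C\geq C/\log C$. \qed
\end{proof}

Consider a path whose $n$ nodes have weights $c_i\geq\bar S$ and whose $n-1$ edges have weights $a_t\geq0$. Cutting a set $T$ of edges splits the path into \emph{segments}. The \emph{mass} $S(I)$ of a segment $I$ is the total weight of its nodes and edges. Define
\[
 \omega(T)\coloneqq\frac{\prod_{t\in T}a_t}{\prod_{I}\Lambda(S(I))}.
\]

\begin{lemma}[Choice of cuts]\label{lem:cuts}
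If $M\geq\bar S$ and $\sum_iW(c_i)\leq W(M)$, then $\max_T\omega(T)\geq1/\Lambda(M)$.
\end{lemma}
\begin{proof}
The case $n=1$ is immediate. Otherwise, fix the node weights and minimize the continuous function $V(a)\coloneqq\max_T\omega(T)>0$ over $a\geq0$. The choice $T=\{t:a_t\geq1\}$ shows that $V(a)\to\infty$ as $\|a\|\to\infty$. If some $a_t$ is zero, increasing it slightly decreases $V$. The minimizers thus form a nonempty compact subset of $(0,\infty)^{n-1}$. Use the coordinates $z=\log a$, and let $z^*$ be a minimizer of largest Euclidean norm.

Each function $\ell_T(z)\coloneqq\log\omega(T)$ is smooth. It is also concave, since $\log S(I)$ is convex in $z$. If a new cut $t$ splits a segment into parts of masses $A$ and $B$, then $\ell_T$ changes by
\[
 \log a_t+\log\Lambda(A+a_t+B)-\log\Lambda(A)-\log\Lambda(B).
\]
By concavity of $\log\Lambda$, this change is nonincreasing in $A$ and in $B$, and hence nondecreasing in $T$. Consequently, for all $T,U$ and all $z$,
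\begin{equation}\label{eq:super}
 \ell_{T\cup U}+\ell_{T\cap U}-\ell_T-\ell_U\geq0.
\end{equation}
Let $\mathcal L$ be the family of maximizing sets at $z^*$. By \eqref{eq:super}, it is closed under unions and intersections. For $T,U\in\mathcal L$, the left-hand side of \eqref{eq:super} vanishes at $z^*$, and so does its gradient.

Take a longest chain $T_0\subsetneq\dots\subsetneq T_k$ in $\mathcal L$, and suppose that $k<n-1$. Then some direction $\xi\neq0$ makes $D(T)\coloneqq\ip{\nabla\ell_T(z^*)}\xi$ constant along the chain. Every $T\in\mathcal L$ satisfies $T_0\subseteq T\subseteq T_k$, and $T_{i-1}\cup(T\cap T_i)$ is either $T_{i-1}$ or $T_i$. Hence
\[
 D(T\cap T_i)-D(T\cap T_{i-1})=D\big(T_{i-1}\cup(T\cap T_i)\big)-D(T_{i-1})=0.
\]
Summing over $i$ shows that $D$ is constant on $\mathcal L$. This constant is zero, since $z^*$ is a minimizer. By concavity, both points $z^*\pm s\xi$ are then minimizers for small $s>0$. This contradicts the choice of $z^*$.

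Thus $k=n-1$, and the chain goes from no cuts to all cuts, one edge at a time. Each new cut leaves $\omega$ unchanged, so Lemma~\ref{lem:merge} applies to it. The total mass $S$ at $z^*$ therefore satisfies $W(S)\leq\sum_iW(c_i)\leq W(M)$. We conclude that $\min V=\omega(\emptyset)=1/\Lambda(S)\geq1/\Lambda(M)$. \qed
\end{proof}

\begin{proposition}[One window of iterations]\label{prop:window}
Fix positive stepsizes, a number $m\geq0$, and integers $k_0\geq0$ and $n\geq1$, with $m>0$ if $k_0>0$. There are a nonnegative $f\in\F_{-m,2}$ and a point $x^0$ whose GD iterates satisfy
\[
 \|\nabla f(x^k)\|^2\geq\tfrac12\quad\text{for }k_0\leq k<k_0+n,
\]
and $f(x^0)\leq C_0n^\nu\log(en)+\frac9{2m}$ for an absolute constant $C_0$. The term $\frac9{2m}$ is omitted if $k_0=0$.
\end{proposition}
\begin{proof}
\emph{Cuts.} Define $R\geq\bar S$ by $W(R)=nW(\bar S)$, so that $R=O(n^\nu\log(en))$. Form the path on the indices $k_0,\dots,k_0+n-1$. Give the first node the weight $R$, the other nodes the weight $\bar S$, and the edge $(k,k+1)$ the weight $[\gamma_k-1]_+$. Since $2^\nu<3$, we have $\sum_iW(c_i)\leq2W(R)\leq W(3R)$. So Lemma~\ref{lem:cuts} applies with $M=3R$ to this path and to each of its prefixes.

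Let $T$ maximize $\omega$, with segments $I_0,\dots,I_J$ of masses $S_0,\dots,S_J$. Let $s_j\leq S_j-1$ be the sum of the stepsizes inside $I_j$. For $j<J$, let $b_j$ be the stepsize of the cut after $I_j$; it exceeds $1$ because $\omega(T)>0$. Define
\[
 r_0\coloneqq\frac{\Lambda(3R)}{\Lambda(S_0)}\leq3,\qquad r_{j+1}\coloneqq r_j\,\frac{b_j-1}{\Lambda(S_{j+1})}.
\]
The number $r_j/\Lambda(3R)$ is the value of $\omega$ for the cuts that $T$ induces on the prefix $I_0\cup\dots\cup I_j$. These cuts are optimal for the prefix, since otherwise replacing them would increase $\omega(T)$. Lemma~\ref{lem:cuts} therefore gives $r_j\geq1$ for \emph{every} $j$.

\emph{The function.} Put $\bar t\coloneqq r_0(1+s_0)$, and define $\chi\in\F_{-m,1}$ on $\R$ by
\[
 \chi(0)=0,\qquad\chi'(t)=\big[\min\{t,\ r_0,\ r_0-m(t-\bar t)\}\big]_+.
\]
For $j\geq1$, let $H_j$ and $Z_j$ be given by Lemma~\ref{lem:plane} for $S_j$ and the stepsizes inside $I_j$. With $\tau_0\coloneqq0$ and $\tau_j\coloneqq r_jZ_j$, set
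\[
 f(y)\coloneqq\chi(-y_1)+\sum_{j=1}^Jr_j^2\,H_j\Big(\frac{y_j-\tau_{j-1}}{r_j},\frac{y_{j+1}}{r_j}\Big),\qquad y\in\R^{J+1}.
\]
Each coordinate occurs in at most two terms, and only $\chi$ can be nonconvex. Hence $f\in\F_{-m,2}$. Every term is nonnegative, so a term that vanishes at a point has zero gradient there.

\emph{Up to the first cut.} By (i), we have $f(-te_1)=\chi(t)$ and $\nabla f(-te_1)=-\chi'(t)e_1$ for $t\geq0$. Let $t_{k_0}\coloneqq\bar t$. Going backward, the intermediate value theorem gives $t_k\geq t_{k+1}$ with $t_k-\gamma_k\chi'(t_k)=t_{k+1}$ for each $k<k_0$. Start at $x^0\coloneqq-t_0e_1$, so that $x^{k_0}=-\bar te_1$. We have
\[
 \chi(\bar t)\leq r_0^2S_0\leq3\Lambda(3R)\leq12R.
\]
If $m>0$, then also $\sup\chi=\chi(\bar t)+\frac{r_0^2}{2m}$. This proves the bound on $f(x^0)$. Throughout $I_0$ the gradient has norm $r_0\geq1$, and the segment ends at $-r_0e_1$. If $J\geq1$, the first cut then leads to $r_0(b_0-1)e_1=r_1\Lambda(S_1)e_1$.

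\emph{After the first cut.} Suppose that $I_j$ starts with $y_j=\tau_{j-1}+r_j\Lambda(S_j)$ and $y_i=0$ for $i>j$. While $y_j\geq\tau_{j-1}$, the preceding term does not act on $y_j$, by (ii) or by the definition of $\chi$. While $y_{j+1}\leq\tau_j$, all later terms vanish by (i), and the later coordinates stay at zero. By (iii), these conditions persist throughout $I_j$, and $(y_j,y_{j+1})$ follows the rescaled trajectory of $H_j$. The earlier coordinates may move, but they do not affect this pair. Thus $\|\nabla f\|^2\geq r_j^2/2\geq\frac12$ on $I_j$. If $j<J$, the next cut gives
\[
 y_{j+1}=\tau_j+r_j(b_j-1)=\tau_j+r_{j+1}\Lambda(S_{j+1}),
\]
which completes the induction. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:silver}}
\begin{proof}
Recall that $n=\min\{N,\kappa^q\}\geq1$.

For the upper bound, take $L=1$ and the largest $j$ with $2^{j+1}-1\leq n$. Then $\rho^{-j}\leq\rho^2n^{-\nu}$ and $m\leq n^{-\nu}$. The first $N$ iterations have room for at least $N/(2n)$ consecutive copies of $\mathcal B_j$; the remaining stepsizes are arbitrary. At the end of each copy, $\|G^k\|$ is at most the norm of the residual, by Lemma~\ref{lem:step}. Summing Proposition~\ref{prop:block} over the copies gives
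\[
 \mathcal R_N\leq\frac{2n}N(1+\rho^2)n^{-\nu}\leq\frac{14}{Nn^{\nu-1}}.
\]

For the lower bound, take $L=2$, so that $m=2/\kappa$, and fix any schedule. Partition $\{0,\dots,N\}$ into consecutive windows of $\lfloor n\rfloor+1$ indices, the last one possibly shorter. If $n=N$, there is a single window, with $k_0=0$. Otherwise there are at most $2N/n$ windows, and $\frac9{2m}=\frac94n^\nu$.

Apply Proposition~\ref{prop:window} to each window. Let $\varphi\in\F_{-m,2}$ be the sum of the resulting functions, placed on mutually orthogonal spaces, and let $h=0$. GD acts separately on these spaces, so $\|G^k\|^2\geq\frac12$ for every $k\leq N$. Since $\varphi\geq0$,
\[
 F(x^0)-F_{lo}\leq\varphi(x^0)=O\big(\tfrac Nn\,n^\nu\log(en)\big),
\]
which proves the lower bound. \qed
\end{proof}

\section{Consequences for gradient descent and PGD}
The upper bounds hold for every proper, closed, convex $h$, and the lower bounds use $h=0$. Both theorems therefore apply equally to GD, projected gradient descent and PGD. For $\kappa=1$ we have $p(t)=t(4-t^2)/2$, so $t_*=2/\sqrt3$ and $p_*=8/(3\sqrt3)$.

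\begin{corollary}
For every $N\geq1$ and all predetermined positive stepsizes, there are a function $\varphi$, bounded below and with $L$-Lipschitz gradient, and a nonstationary point $x^0$ such that the GD iterates satisfy
\[
 \min_{0\leq k\leq N}\|\nabla\varphi(x^k)\|^2\geq\frac{6\sqrt3\,L\,(\varphi(x^0)-\inf\varphi)}{8N+3\sqrt3}.
\]
\end{corollary}

The right-hand side is exactly the guarantee of \cite{AKZ1} for the constant stepsize $2/(\sqrt3L)$. Solving the bounds of Theorem~\ref{thm:silver} for $N$ gives the iteration complexity in the other regime.

\begin{corollary}
Let $0<m\leq L$ and $0<\epsilon^2\leq m\Delta$. Consider PGD with $\varphi\in\F_{-m,L}$ and $F(x^0)-F_{lo}\leq\Delta$. A periodic schedule that depends only on $L$ and $m$ guarantees $\min_{k\leq N}\|G^k\|\leq\epsilon$ for
\[
 N=\big\lceil28\,L^qm^{1-q}\Delta/\epsilon^2\big\rceil.
\]
Any predetermined positive schedule with $N\geq1$ that gives this guarantee in all dimensions has $N=\Omega\big(L^qm^{1-q}\Delta/(\epsilon^2\log(eL/m))\big)$.
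\end{corollary}

Inexact proximal point methods with momentum need $\sqrt{Lm}\,\Delta/\epsilon^2$ iterations in this range, up to constants and logarithms \cite{CDHS,KMM}. Since $q>\frac12$, predetermined curvature shifts fall short of these methods by a power of $L/m$.

\section{Conclusion}
For smooth $f_2$, the value of a predetermined curvature shifting schedule is governed by the ratio $\kappa$. When $\kappa\leq1$, the iterates of the best constant shift are exactly minimax optimal. When $\kappa$ is large, the best gain on long horizons is $\kappa^{0.2135\ldots}$, up to one logarithm. We have not removed this logarithm, and we have not found the largest $\kappa$ for which a constant shift remains optimal. The lower bound for large $\kappa$ does not cover random or adaptive shifts.

\end{document}
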